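\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The value of a fixed duration pursuit game]
{On the value of a fixed duration pursuit game:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{differential game; pursuer; evader; geometric constraint; integral constraint; value of the game.}

\begin{abstract}
Countably many pursuers, each under an integral or a geometric constraint, chase one evader in $\ell_2$ for a fixed time $\theta$. The payoff is the final distance from the evader to the set of pursuers. The pursuers start in a half-space that has the evader on its boundary. A 2014 preprint of Salimi, Ibragimov, Siegmund and Sharifi asserts that, under a speed condition, the value of the game is a covering radius $\gamma$. We show that this is false as printed, that is, for an evader under an integral constraint. We then give a short, self-contained proof of two corrected forms, for nonanticipative strategies. If the evader is under a geometric constraint, the original speed condition suffices. If the evader has energy $\sigma^2$, it suffices that $\gamma\ge\min\{\rho_j\theta,\sigma^2/(4\rho_j)\}$ for each pursuer with a speed bound $\rho_j$. This threshold is exact in a family of examples.
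\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

In a pursuit game of fixed duration, the pursuers want one of their number to finish close to the evader, and the evader wants the opposite. The general theory goes back to Isaacs \cite{isa} and Petrosyan \cite{pet}. For simple motions there is a natural candidate for the value: the infimum $\gamma$ of the amounts by which the attainability balls of the pursuers must be enlarged to cover that of the evader.

Formulas of this kind were obtained by Ibragimov for countably many pursuers under geometric constraints \cite{ibr1}, and by Ibragimov et al.\ \cite{iakf} and Salimi and Ferrara \cite{sf} under integral constraints. Related games are solved in \cite{ibr2,is}. Salimi, Ibragimov, Siegmund and Sharifi \cite{pre} allow pursuers of both kinds. Their main result \cite[Theorem 4.1]{pre} concerns an evader under an integral constraint with bound $\sigma$. It says that $\gamma$ is the value if a half-space condition (Assumption (A) below) holds and
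\begin{equation}\label{old}
 \sigma\theta\le\rho_j\theta+\gamma
\end{equation}
for each pursuer with a speed bound $\rho_j$.

That statement cannot be proved, because it is false: such an evader can save its energy for a final dash (Example \ref{ex}). Condition \eqref{old} suits an evader whose \emph{speed} is bounded by $\sigma$, and the abstract of the journal version \cite{jour} does put the evader under a geometric constraint. We have not seen the full text of \cite{jour}, so our comparisons refer to \cite{pre}. Adamu, Badakaya and Salimi \cite{abs} recently stated the formula for geometrically constrained pursuers and an integrally constrained evader without any speed condition. Their pursuit control, however, uses the final position of the evader from the start.

We prove the formula under Assumption (A) for both kinds of evader. For a geometric constraint the hypothesis is exactly \eqref{old}. For an integral constraint we replace \eqref{old} by $\gamma\ge\min\{\rho_j\theta,\sigma^2/(4\rho_j)\}$. In both cases optimal strategies exist, the resources of the pursuers may be unbounded, and those of the integrally constrained pursuers are arbitrary.

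The proof is simpler than the argument in \cite{pre} in two respects. First, that argument imports two covering lemmas from \cite{ibr1}. We replace both by maximizing one function over a ball. Second, it passes to a subfamily of pursuers, introduces $\varepsilon$-dependent fictitious pursuers with weights, and estimates their convergence separately for each kind. We replace all this by one estimate, \eqref{secure}, whose error term is the same for every pursuer.

The basic ingredients are not ours. Parallel approach is classical \cite{pet}. Its analysis by the triangle inequality in the plane, the control $v+(y_0-x_0)/\theta$ with an energy cut-off, and the rescaling of a stronger pursuer's control all appear in \cite{pre}. Assumption (A) and the half-spaces behind our function $d$ come from \cite{ibr1}. We know of no earlier source for the strategies in Lemma \ref{mixed}, which is needed only for the new condition.

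We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\ell_2$, $B(x,r)$ for a closed ball, $\|\cdot\|_p$ for the norm of $L_p([0,\theta],\ell_2)$, and $s_+=\max\{s,0\}$. Section 2 defines the game and Section 3 treats a single pursuer. Section 4 contains the theorem and the counterexample.

\section{Formulation of the Problem}

Fix $\theta>0$. The pursuers $P_n$, $n\in\N$, and the evader $E$ move in $\ell_2$ according to
\begin{equation}\label{game}
 x_n(t)=x_{n0}+\int_0^t u_n(s)\,ds,\qquad y(t)=y_0+\int_0^t v(s)\,ds,\qquad 0\le t\le\theta.
\end{equation}
Let $\N$ be the disjoint union of $I$ and $J$, either of which may be empty, and let $\rho_n>0$ and $\sigma>0$.

\begin{definition}[Admissible controls]
A control of $P_n$ is \emph{admissible} if $\|u_n\|_2\le\rho_n$ for $n\in I$ (an \emph{integral} pursuer), or $\|u_n\|_\infty\le\rho_n$ for $n\in J$ (a \emph{geometric} pursuer). Likewise, the admissible controls of an \emph{integral} evader are those with $\|v\|_2\le\sigma$, and of a \emph{geometric} evader those with $\|v\|_\infty\le\sigma$.
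\end{definition}

\begin{definition}[Strategies]
A \emph{strategy} $U_n$ of $P_n$ maps admissible controls of $E$ to admissible controls of $P_n$. A \emph{strategy} $V$ of $E$ maps sequences $(u_n)$ of admissible controls to admissible controls of $E$. Strategies must be \emph{nonanticipative} \cite{ek}: inputs that agree a.e.\ on $[0,t]$ give outputs that agree a.e.\ on $[0,t]$.
\end{definition}

The feedback strategies $U_n(t,x_n,y,v)$ and $V(t,x_1,x_2,\dots,y)$ defined in \cite{pre} are special cases, uniqueness of motions being understood on each interval $[0,t]$. The proof in \cite{pre} also uses the wider class, since its strategy (4.7) remembers the energy spent. For a geometric evader our result holds in either class (Remark \ref{feedback}).

\begin{definition}[Optimal strategies and value]
For $U=(U_n)$ and $V$ put
\[
 \Gamma_1(U)=\sup_{v}\,\inf_n\|x_n(\theta)-y(\theta)\|,\qquad
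 \Gamma_2(V)=\inf_{(u_n)}\,\inf_n\|x_n(\theta)-y(\theta)\|,
\]
where the opponent ranges over admissible controls. A minimizer $U^*$ of $\Gamma_1$ and a maximizer $V^*$ of $\Gamma_2$ are called \emph{optimal}. If both exist and $\Gamma_1(U^*)=\Gamma_2(V^*)$, this number is the \emph{value} of the game.
\end{definition}

\section{An Auxiliary Game}

Put $r_n=\rho_n\sqrt\theta$ for $n\in I$ and $r_n=\rho_n\theta$ for $n\in J$. Put $r=\sigma\sqrt\theta$ for an integral evader and $r=\sigma\theta$ for a geometric one. Replacing each control $u(t)$ by $\theta u(\theta t)$ gives an equivalent game on $[0,1]$ with bounds $r_n$ and $r$. In all proofs we may therefore assume
\begin{equation}\label{norm}
 \theta=1,\qquad \rho_n=r_n,\qquad \sigma=r,\qquad y_0=0.
\end{equation}
Then $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$. Hence the players finish in the balls $B(x_{n0},\rho_n)$ and $B(0,\sigma)$, and $\|v\|_2\le\sigma$ for either kind of evader. Integrals without limits are over $[0,1]$.

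Consider one pursuer $P$ with motion $x$, initial position $x_0$ and bound $\rho$. Let $a=y_0-x_0$, so that $y(1)-x(1)=a+\int(v-u)$. For $\|z\|\le\sigma$ define $d(z)\ge0$ by
\begin{equation}\label{d}
 d(z)^2=\sigma^2+2(a,z)+\|a\|^2=\|z-x_0\|^2+\sigma^2-\|z\|^2.
\end{equation}
Expanding the square shows that
\begin{equation}\label{energy}
 \|v+a\|_2\le d(y(1)).
\end{equation}

Fix $l\ge0$, and put $R=\rho+l$ and $\omega(\delta)=(\delta^2+2\sigma\delta)^{1/2}$. We say that a strategy of $P$ \emph{secures} $l$ if, for all admissible $v$ and all $\delta\ge0$,
\begin{equation}\label{secure}
 d(y(1))\le R+\delta\quad\Longrightarrow\quad\|y(1)-x(1)\|\le l+\omega(\delta).
\end{equation}
In this section $\delta$ denotes any number $\ge 0$ with $d(y(1))\le R+\delta$. None of the controls below depends on it.

We begin with parallel approach. Write $a=\|a\|e$ with $\|e\|=1$. Given an integrable function $b\ge0$, let $\alpha=(b^2+(v,e)^2)^{1/2}-(v,e)\ge0$ and
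\begin{equation}\label{par}
 w(t)=\begin{cases}
 v(t)+\alpha(t)e,&\text{if }\int_0^t\alpha<\|a\|,\\
 v(t),&\text{otherwise}.
 \end{cases}
\end{equation}
Then $\|w\|^2\le\|v\|^2+b^2$ pointwise.

\begin{lemma}\label{gap}
Let $R\ge\sigma$ and $c=(R^2-\sigma^2)^{1/2}$. Then \eqref{par} satisfies
\[
 \Big\|a+\int(v-w)\Big\|\le\omega(\delta)+\Big(c-\int b\Big)_+.
\]
\end{lemma}

\begin{proof}
The left side equals $(\|a\|-\int\alpha)_+$. Put $\eta=(y(1),e)$ and $W=(c^2+\eta^2)^{1/2}$. The triangle inequality for the $\R^2$-valued function with components $b$ and $(v,e)$ gives
\[
 \eta+\int\alpha\ge\Big(\Big(\int b\Big)^2+\eta^2\Big)^{1/2}\ge W-\Big(c-\int b\Big)_+.
\]
Since $R-\sigma\le c\le W$ and $\delta\le\omega(\delta)$, we also have
\[
 (\eta+\|a\|)^2=d(y(1))^2-\sigma^2+\eta^2
 \le W^2+2(R-\sigma)\delta+\omega(\delta)^2\le(W+\omega(\delta))^2.
\]
Take square roots and subtract the first inequality.
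\end{proof}

\begin{lemma}\label{basic}
The pursuer has a strategy that secures $l$ if
\begin{itemize}
\item[(i)] $P$ is integral and $E$ is of either kind, or
\item[(ii)] $P$ and $E$ are geometric and $\sigma\le\rho+l$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $R\ge\sigma$, and take \eqref{par} with $b\equiv c$. Then $\|w\|_2\le R$ in case (i) and $\|w\|_\infty\le R$ in case (ii). So $u=(\rho/R)w$ is admissible and $\|w-u\|_1\le l$. Lemma \ref{gap} now gives \eqref{secure}.

Suppose that $R<\sigma$, so that we are in case (i). Put $w=v+a$, and let $\tau$ be the largest $t\le1$ with $\int_0^t\|w\|^2\le R^2$. The control $u=(\rho/R)w$ on $[0,\tau]$, $u=0$ afterwards, is admissible and nonanticipative, and
\[
 y(1)-x(1)=\frac lR\int_0^\tau w+\int_\tau^1w.
\]
The first term has norm at most $l$. The second has norm at most $\omega(\delta)$, because \eqref{energy} gives $\int_\tau^1\|w\|^2\le(R+\delta)^2-R^2\le\omega(\delta)^2$.
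\end{proof}

One pairing remains. Here the pursuer cannot follow a fast dash, so it spends the allowance $l$ at the moments when the evader spends energy.

\begin{lemma}\label{mixed}
If $P$ is geometric, $E$ is integral and $l\ge\min\{\rho,\sigma^2/(4\rho)\}$, then $P$ has a strategy that secures $l$.
\end{lemma}

\begin{proof}
We choose a function $w$ and let $u(t)$ be the point of $B(0,\rho)$ nearest to $w(t)$. Thus $u$ is admissible and $\|w-u\|=(\|w\|-\rho)_+$.

If $l\ge\rho$, take $w=v+a$. Since $D=R+\delta\ge2\rho$, we have
\[
 (\|w\|-\rho)_+\le\frac{\|w\|^2}{2D}+\frac D2-\rho.
\]
Integrating and using \eqref{energy}, we get $\|y(1)-x(1)\|\le D-\rho\le l+\omega(\delta)$.

If $l\ge\sigma^2/(4\rho)$, put $k=l/\sigma^2$, so that $4\rho k\ge1$. Define $\beta(s)\ge0$ by
\[
 \beta(s)^2=(\rho+ks)^2-s=\Big(ks+\rho-\frac1{2k}\Big)^2+\frac{4\rho k-1}{4k^2}.
\]
The last expression shows that $\beta$ is well defined, convex and $k$-Lipschitz. Taking $s=\sigma^2$ gives $R\ge\sigma$ and $\beta(\sigma^2)=c$. Use \eqref{par} with $b=\beta(\|v\|^2)$, and let $S=\|v\|_2^2\le\sigma^2$. Then $\|w\|\le\rho+k\|v\|^2$, so $\|w-u\|_1\le kS$. By Jensen's inequality, $\int b\ge\beta(S)\ge c-k(\sigma^2-S)$. Lemma \ref{gap} yields
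\[
 \|y(1)-x(1)\|\le\omega(\delta)+k(\sigma^2-S)+kS=\omega(\delta)+l.\qedhere
\]
\end{proof}

\section{Main Result}

We return to the game \eqref{game}.

\medskip
\noindent\textbf{Assumption (A)} \cite{ibr1}. \textit{Some $p_0\ne0$ satisfies $(y_0-x_{n0},p_0)\ge0$ for every $n\in\N$.}
\medskip

With the attainability radii $r$ and $r_n$ of Section 3, define
\begin{equation}\label{gamma}
 \gamma=\inf\Big\{l\ge0: B(y_0,r)\subset\bigcup_{n\in\N}B(x_{n0},r_n+l)\Big\}.
\end{equation}

\begin{theorem}\label{main}
Let Assumption (A) hold, and suppose that either
\begin{itemize}
\item[(a)] the evader is geometric and $\sigma\theta\le\rho_j\theta+\gamma$ for all $j\in J$, or
\item[(b)] the evader is integral and $\gamma\ge\min\{\rho_j\theta,\sigma^2/(4\rho_j)\}$ for all $j\in J$.
\end{itemize}
Then both sides have optimal strategies, and the value of the game is $\gamma$.
\end{theorem}

The two conditions read $r\le r_j+\gamma$ and $\gamma\ge\min\{r_j,r^2/(4r_j)\}$, so the normalization \eqref{norm} preserves them. Let $d_n$ be the function \eqref{d} for the pursuer $P_n$, and put
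\[
 F(z)=\inf_n\,\big(d_n(z)-\rho_n\big)\in[-\infty,\infty),\qquad z\in B(0,\sigma).
\]

\begin{lemma}\label{max}
Under Assumption (A), $F$ attains its maximum at a point $\bar y$ with $\|\bar y\|=\sigma$, and $\gamma=F(\bar y)_+$.
\end{lemma}

\begin{proof}
Each $d_n^2$ is continuous and affine, so the sets $\{F\ge t\}$ are closed, bounded and convex. They are therefore weakly compact, and $F$ attains its maximum. By (A), no $d_n$ decreases in the direction $p_0$. Moving a maximizer in that direction, we reach a maximizer $\bar y$ on the sphere. By \eqref{d},
\[
 \inf_n\,\big(\|z-x_{n0}\|-\rho_n\big)\le F(z)\le F(\bar y),\qquad z\in B(0,\sigma),
\]
with equality throughout at $z=\bar y$. Hence the balls $B(x_{n0},\rho_n+l)$ cover $B(0,\sigma)$ if $l>F(\bar y)$, and miss $\bar y$ if $l<F(\bar y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The pursuers.} By Lemma \ref{basic}, together with Lemma \ref{mixed} in case (b), each $P_n$ has a strategy $U_n^*$ that secures $\gamma$. Let $v$ be admissible and $\delta>0$. Since $F(y(1))\le\gamma$, some $n$ satisfies $d_n(y(1))\le\rho_n+\gamma+\delta$, and then $\|y(1)-x_n(1)\|\le\gamma+\omega(\delta)$. The function $\omega$ does not depend on $n$. Letting $\delta\to0$ gives $\Gamma_1(U^*)\le\gamma$.

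\emph{The evader.} Let $V^*$ be the constant control $v\equiv\bar y$. Whatever the pursuers do,
\[
 \|y(1)-x_n(1)\|\ge(\|\bar y-x_{n0}\|-\rho_n)_+\ge F(\bar y)_+=\gamma\qquad\text{for all }n.
\]
So $\Gamma_2(V^*)\ge\gamma$, and $\Gamma_1(U)\ge\gamma$ for every $U$.

It remains to see that $\Gamma_2(V)\le\gamma$ for every $V$, which follows by the standard delay argument. For $0<h<1$ let $v^h(t)=v(t-h)$ if $t\ge h$, and $v^h(t)=0$ otherwise. By nonanticipativity, the equations $u_n=U_n^*(v^h)$ and $v=V((u_n))$ determine admissible controls successively on $[0,h]$, $[0,2h]$, and so on. The control $v^h$ is admissible and leads to the point $y(1-h)$. Thus $\inf_n\|x_n(1)-y(1-h)\|\le\gamma$, and so $\Gamma_2(V)\le\gamma+\sigma\sqrt h$. Let $h\to0$.
\end{proof}

\begin{remark}\label{feedback}
Part (a) also holds within the feedback strategies of \cite{pre}. Indeed $V^*$ is constant, and against a geometric evader Lemma \ref{basic} needs no memory.

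If $R\ge\sigma$, the switching condition in \eqref{par} is $f>0$, where
\[
 f=\big(y-x_0-(R/\rho)(x-x_0),\,e\big).
\]
The resulting equation $\dot f=-\alpha\mathbf 1_{\{f>0\}}$ has a unique forward solution. If $R<\sigma$, put $\Phi=(\sigma^2+\|a\|^2)t+2(a,y)$. Then $\dot\Phi\ge\|v+a\|^2$, $\Phi(0)=0$ and $\Phi(1)=d(y(1))^2$. The same estimates therefore apply to $u=(\rho/R)(v+a)\mathbf 1_{\{0\le\Phi\le R^2\}}$. Both feedbacks produce unique motions and admissible controls from any initial state.
\end{remark}

Our example refutes \cite[Theorem 4.1]{pre} as printed and shows that the threshold in (b) can be necessary.

\begin{example}\label{ex}
Let the evader be integral, and let $\theta=1$, $1\in J$ and $\rho_n=\rho$ for all $n$. For a unit vector $e$ and $\lambda>0$ take
\[
 y_0=0,\qquad x_{10}=-\lambda e,\qquad x_{n0}=-(\lambda+\rho+2\sigma)e\quad(n\ge2).
\]
Assumption (A) holds with $p_0=e$. We have $\gamma=(\lambda+\sigma-\rho)_+$: for this $l$ the first ball in \eqref{gamma} covers $B(0,\sigma)$, and for smaller $l\ge0$ no ball contains $\sigma e$. The pursuers $P_n$ with $n\ge2$ may be of either kind, and always finish at distance at least $\sigma$ from the evader.

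Fix any strategies $U$ and let $h=\min\{1,\sigma^2/(4\rho^2)\}$. Consider the two admissible controls that vanish up to time $1-h$ and then equal $\pm\sigma e/\sqrt h$. They produce the same point $x_1(1-h)$. One of the two endpoints $\pm\sigma\sqrt h\,e$ is at distance at least $\sigma\sqrt h$ from that point, and $P_1$ can travel at most $\rho h$ in the remaining time. Since $\sigma\ge2\rho\sqrt h$,
\[
 \Gamma_1(U)\ge\sigma\sqrt h-\rho h\ge\rho h=\min\{\rho,\sigma^2/(4\rho)\}.
\]
Together with Theorem \ref{main}, this shows that in this family $\gamma$ is the value if and only if condition (b) holds.

Now take $\sigma=\lambda=1$ and $\rho=2$. Then $\gamma=0$, and both (A) and \eqref{old} hold, but $\Gamma_1(U)\ge1/8$ for every $U$. The failure can be traced to \cite[Lemma 3.2]{pre}. Before capture, the control used there satisfies $\|u\|^2=\|v\|^2+\rho^2-\sigma^2$, so it breaks the geometric constraint whenever $\|v(t)\|>\sigma$.
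\end{example}

\noindent{\bf Conclusion.}
Under Assumption (A), the value formula reduces to the maximum of $F$ and the one-pursuer estimate \eqref{secure}. The speed condition of \cite{pre} gives that estimate against a geometric evader. Against an integral evader it does not, and the condition $\gamma\ge\min\{\rho_j\theta,\sigma^2/(4\rho_j)\}$ takes its place. We have not determined the value in general when these conditions fail.

\end{document}
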